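\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\begin{document}

\title{A short proof of the mistake and regret bounds for
Weighted Majority with SOA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online learner labels points one at a time and competes with a class of
hypotheses. For a finite class $\Hc$, Sharma and Murthy proposed running the
Standard Optimal Algorithm (SOA) until every hypothesis has erred, and Weighted
Majority afterwards. Their main theorem gives at most $L=\Ldim(\Hc)$ mistakes in
the realizable case, and expected regret at most
$L+\sqrt{0.5\,(T-L)\ln|\Hc|}$ over $T$ rounds otherwise.

This paper proves these exact bounds from the definitions, using two short lemmas
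and one telescoping sum. The same argument covers the Consistent and Halving
variants. One correction is unavoidable. With the learning rate printed in the
original pseudocode, the regret bound is false already for two hypotheses. With
the rate $\sqrt{8\ln|\Hc|/(T-L)}$, it holds for every $T>L$.
\end{abstract}

\begin{IEEEkeywords}
Online learning, Finite hypothesis class, Littlestone dimension, Weighted
Majority, Regret
\end{IEEEkeywords}

\section{Introduction}

\subsection{Online Learning}

In each round $t=1,\dots,T$, a learner sees a point $x_t$, guesses its label, and
is then told the true label $y_t\in\{0,1\}$. If some available hypothesis is
always right, the learner's mistakes can be bounded independently of $T$. If none
is, the learner can still do almost as well as the best one. Sharma and Murthy
\cite{SM} gave algorithms that aim at both guarantees without knowing which case
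will occur. Our subject is the proof of their bounds.

\subsection{Basic Settings and Terminologies}

\begin{enumerate}[(i)]
\item \textbf{Input sequence:} The sequence $(x_1,y_1),\dots,(x_T,y_T)$ is
arbitrary and fixed. Adaptive adversaries are covered after
Theorem~\ref{thm:main}.

\item \textbf{Hypothesis class:} $\Hc$ is a set of $d\ge2$ functions with values
in $\{0,1\}$. (For $d=1$, every algorithm below copies the only hypothesis and
has regret zero.)

\item \textbf{Mistake counts:} $M_t(h)$ is the number of mistakes of $h$ in
rounds $1,\dots,t$, and $M^*=\min_{h\in\Hc}M_T(h)$. The sequence is
\emph{realizable} if $M^*=0$.

\item \textbf{Expected regret:} $R_T$ is the learner's expected number of
mistakes minus $M^*$.

\item \textbf{Version space:} $V_t=\{h\in\Hc:M_{t-1}(h)=0\}$. The point $x_t$
splits it into the parts $V_t^{(y)}=\{h\in V_t:h(x_t)=y\}$, $y\in\{0,1\}$.

\item \textbf{Littlestone dimension \cite{Lit}:} Take a complete binary tree in
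which each internal node carries a point and has outgoing edges labelled $0$ and
$1$. A class $V$ \emph{shatters} the tree if every root-to-leaf path agrees with
some $h\in V$. $\Ldim(V)$ is the largest depth of a tree shattered by $V$, and
$\Ldim(\emptyset)=-1$.
\end{enumerate}

\section{Existing methodologies}

The two lemmas of this section are classical. We prove both, so that the main
theorem rests on no cited result.

\subsection{Finite hypothesis class and realizable case}

There are three standard rules for predicting from a nonempty version space
\cite{Lit,SS}. We attach a \emph{rank} $r$ to each.
\begin{enumerate}[1)]
\item \textbf{Consistent} follows any $h\in V_t$. Put $r(V)=|V|-1$.
\item \textbf{Halving} predicts the $y$ that maximizes $|V_t^{(y)}|$. Put
$r(V)=\log_2|V|$.
\item \textbf{SOA} predicts the $y$ that maximizes $\Ldim(V_t^{(y)})$. Put
$r(V)=\Ldim(V)$.
\end{enumerate}
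Ties are resolved in favour of the label $1$.

\begin{lemma}\label{lem:rank}
On a realizable sequence, each rule makes at most $r(\Hc)$ mistakes.
\end{lemma}

\begin{proof}
The version space stays nonempty and never grows, so its rank is nonnegative and
nonincreasing. It suffices to show that a mistake lowers the rank by at least
one. Consistent loses the hypothesis it followed, and Halving loses at least half
of $V_t$. If SOA errs and $k=\Ldim(V_{t+1})$, then both parts of $V_t$ have
dimension at least $k$. Joining their shattered trees of depth $k$ under the root
$x_t$ gives $\Ldim(V_t)\ge k+1$.
\end{proof}

\subsection{Finite hypothesis class and unrealizable case}

Fix a learning rate $\eta>0$. In round $t$, randomized Weighted Majority
\cite{LW} gives $h$ the weight $e^{-\eta M_{t-1}(h)}$. It predicts each label
with probability proportional to the total weight voting for that label. Let
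$q_t$ be its probability of a mistake, and put
\[
Z_t=\sum_{h\in\Hc}e^{-\eta M_t(h)},\qquad c=\min\{1,\eta/8\}.
\]

\begin{lemma}\label{lem:step}
In any round played by Weighted Majority,
\begin{equation}\label{eq:step}
q_t\le\frac1\eta\ln\frac{Z_{t-1}}{Z_t}+c .
\end{equation}
\end{lemma}

\begin{proof}
Write $Z_{t-1}=a+b$, where $b$ is the weight voting for the wrong label. Then
$Z_t=a+be^{-\eta}$. The function $q(s)=be^{-s}/(a+be^{-s})$ satisfies $q(0)=q_t$
and $q'=-q(1-q)\ge-1/4$. Hence
\[
\ln\frac{Z_{t-1}}{Z_t}=\int_0^\eta q(s)\,ds
\ge\int_0^\eta\Bigl(q_t-\frac s4\Bigr)ds=\eta q_t-\frac{\eta^2}{8}.
\]
This gives \eqref{eq:step} with the constant $\eta/8$. It also holds with the
constant $1$, because $q_t\le1$ and $Z_t\le Z_{t-1}$.
\end{proof}

This is the two-point case of the calculation behind Hoeffding's lemma
\cite{Hoe}. Summing such an inequality is the standard analysis of exponential
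weights \cite[Theorem~2.2]{CL}. The closest treatment is that of de Rooij, van
Erven, Gr\"unwald and Koolen \cite[Section~2.1]{REGK}. It contains both
constants, as well as the general form of the estimates \eqref{eq:ends} below.
Their FlipFlop algorithm also switches between two rules that share the same
cumulative losses.

\section{Proposed proof and Theoretical results}

\subsection{Problem Statement and Objectives}

Algorithm~\ref{alg:main} gives the three algorithms of \cite{SM}, with the
learning rate left as a parameter.

\begin{algorithm}[h]
\caption{WM\_$A$, where $A$ is Consistent, Halving or SOA \cite{SM}}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\Hc$, $T$, $\eta$
\FOR{$t=1,\dots,T$}
\STATE observe $x_t$
\STATE predict by $A$ if $V_t\ne\emptyset$, and by Weighted Majority otherwise
\STATE observe $y_t$ and compute $M_t(h)$ for every $h\in\Hc$
\ENDFOR
\end{algorithmic}
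\end{algorithm}

Theorems 4, 5 and 6 of \cite{SM} assert the mistake bound $r(\Hc)$ in the
realizable case, and
\begin{equation}\label{eq:goal}
R_T\le B+\sqrt{0.5\,(T-B)\ln d}
\end{equation}
in the unrealizable case. Here $B=d$ for Consistent, $B=\log_2d$ for Halving,
and $B=\Ldim(\Hc)$ for SOA. The last is their main result. They assume throughout
that $\Ldim(\Hc)\ll T$.

Their argument charges $B$ mistakes and $B$ rounds to the first phase, and quotes
the regret theorem for Weighted Majority on the rest. This leaves three
difficulties.
\begin{enumerate}[(i)]
\item The first phase can have any length up to $T$. For Halving and SOA it can
contain $B+1$ mistakes.
\item The quoted theorem starts from equal weights, which need not be the case in
the second phase.
\item The pseudocode sets $\eta=\sqrt{2\ln(d)/T}$, whereas the appendix of
\cite{SM} proves the quoted theorem with $\eta=\sqrt{8\ln(d)/T}$. For the former
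rate, \eqref{eq:goal} is false (Section~\ref{sec:example}).
\end{enumerate}
Our objective is a single direct proof of all three theorems, changing only the
value of $\eta$.

\subsection{Approach}

We sum \eqref{eq:step} from the moment of the switch. By then every hypothesis
has erred, so the total weight is at most $de^{-\eta}$. Nothing else about the
weights is needed, and the factor $e^{-\eta}$ pays exactly for the extra mistake
in (i). An early switch does no harm: each round given up by the first phase
saves one mistake in the bound and adds only $c\le1$.

\subsection{Analysis of WM\_$A$}

Let $B\ge r(\Hc)$ be real and let $\eta>0$ be arbitrary.

\subsubsection*{Case 1: The sequence is realizable}
The version space never empties, so Lemma~\ref{lem:rank} gives at most $r(\Hc)$
mistakes.

\subsubsection*{Case 2: The sequence is not realizable}
Let $\tau\le T$ be the round that empties the version space. The first $\tau-1$
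examples are realizable. By Lemma~\ref{lem:rank}, the learner therefore makes at
most $m=\min\{\tau,B+1\}$ mistakes in rounds $1,\dots,\tau$. Every hypothesis has
erred by the end of round $\tau$, and $Z_T$ includes the weight of a best
hypothesis, so
\begin{equation}\label{eq:ends}
Z_\tau\le de^{-\eta},\qquad Z_T\ge e^{-\eta M^*}.
\end{equation}
Summing \eqref{eq:step} over the remaining $T-\tau\le T-m$ rounds gives
\[
R_T\le m+\frac1\eta\ln\frac{Z_\tau}{Z_T}+c\,(T-m)-M^*
\le m-1+\frac{\ln d}{\eta}+c\,(T-m).
\]
Since $c\le1$, the right side is nondecreasing in $m$. Replacing $m$ by $B+1$, we
obtain
\begin{equation}\label{eq:master}
R_T\le B+\frac{\ln d}{\eta}+c\,(T-B-1).
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be Consistent, Halving or SOA, with rank $r$. Let $r(\Hc)\le B<T$ and
$\eta=\sqrt{8\ln(d)/(T-B)}$. Then Algorithm~\ref{alg:main} satisfies the
following.
\begin{enumerate}[(a)]
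\item On a realizable sequence it makes at most $r(\Hc)$ mistakes.
\item On an unrealizable sequence, $R_T\le B+\sqrt{0.5\,(T-B)\ln d}$.
\end{enumerate}
In particular, with $B=\Ldim(\Hc)$, WM\_SOA has mistake bound $\Ldim(\Hc)$ and
expected regret at most
\[
\Ldim(\Hc)+\sqrt{0.5\,\ln(|\Hc|)\,\bigl(T-\Ldim(\Hc)\bigr)}.
\]
\end{theorem}

\begin{proof}
Part (a) is Case 1. For (b), the last term of \eqref{eq:master} is at most
$\eta(T-B)/8$. Both this quantity and $\ln(d)/\eta$ equal
$\frac12\sqrt{0.5\,(T-B)\ln d}$.
\end{proof}

At $T=B$, the only other horizon where \eqref{eq:goal} is defined, it reads
$R_T\le T$ and holds for any learner. The proof also covers an adversary who
chooses $(x_t,y_t)$ after seeing the earlier predictions. In that case, read
$q_t$ as a conditional probability, apply the argument to each history, and take
expectations.

\subsection*{\textbf{Contributions}}

We know of no proof of these bounds other than the argument in \cite{SM}. That
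argument uses three separate analyses, the regret theorem for Weighted Majority,
and Hoeffding's lemma, and it still needs (i)--(iii) to be repaired. Here one sum
replaces the three analyses and the regret theorem, and the inequality
$q(1-q)\le1/4$ replaces the appeal to Hoeffding's lemma. The assumption
$\Ldim(\Hc)\ll T$ is not needed. The new step is the accounting at the switch in
Case 2.

Because \eqref{eq:master} holds for every $\eta$, it also applies to the two
rates that appear in \cite{SM}.
\begin{enumerate}[(i)]
\item \textbf{The rate in their appendix, $\eta=\sqrt{8\ln(d)/T}$.} For
$T\ge(B+1)^2$ we again obtain \eqref{eq:goal}:
\[
R_T-B\le\sqrt{0.5\,T\ln d}\,\Bigl(1-\frac{B+1}{2T}\Bigr)
\le\sqrt{0.5\,(T-B)\ln d},
\]
where the second inequality follows by squaring. For SOA and Halving,
Appendix~\ref{app:rate} extends this to all $T\ge10B$.

\item \textbf{The rate in their pseudocode, $\eta=\sqrt{2\ln(d)/T}$.} Here
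\[
R_T\le B+\frac{\ln d}{\eta}+\frac{\eta T}{8}=B+\frac54\sqrt{0.5\,T\ln d}.
\]
The next section shows that the factor $5/4$ cannot be lowered.
\end{enumerate}

\section{A worked example}\label{sec:example}

This section shows why the learning rate must be corrected. It plays no part in
the proof of Theorem~\ref{thm:main}. The sequence is the ``loop, then straight
line'' adversary of Gravin, Peres and Sivan \cite{GPS}.

\subsection{Construction of the hypothesis class and input sequence}

Let $\Hc$ consist of the constant functions $0$ and $1$, so that $d=2$ and
$\Ldim(\Hc)=1$. Let $x_t=t$. The labels are $k\ge1$ copies of the pair $0,1$,
followed by $n$ zeros. Thus $T=2k+n$ and $M^*=k$.

\subsection{Regret of WM\_SOA}

SOA errs in both of the first two rounds, after which the version space is empty.
Each later pair starts from equal weights and costs
$\frac12+(1+e^{-\eta})^{-1}=1+\frac12\tanh(\eta/2)$ expected mistakes. The final
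zeros cost
\[
\sum_{j=0}^{n-1}\frac1{1+e^{\eta j}}\ge\int_0^n\frac{ds}{1+e^{\eta s}}
=\frac{\ln2-\ln(1+e^{-\eta n})}{\eta}.
\]
Therefore
\begin{equation}\label{eq:lower}
R_T\ge1+\frac{k-1}{2}\tanh\frac\eta2+\frac{\ln2-e^{-\eta n}}{\eta}.
\end{equation}

\subsubsection*{Observations}
Take $T=u^4$ and $n=u^3$ for an integer $u\to\infty$, and let
$\eta=\kappa/\sqrt T$ with $\kappa>0$ fixed. Then \eqref{eq:lower} becomes
\[
R_T\ge\Bigl(\frac\kappa8+\frac{\ln2}{\kappa}-o(1)\Bigr)\sqrt T .
\]
This contradicts \eqref{eq:goal} for large $T$ unless $\kappa=\sqrt{8\ln2}$. The
printed value $\kappa=\sqrt{2\ln2}$ gives
$R_T\ge(\frac54-o(1))\sqrt{0.5\,T\ln2}$. For that value and $T=10^4$, the right
side of \eqref{eq:lower} exceeds $73$, while that of \eqref{eq:goal} is below
$60$. The other two algorithms can differ from WM\_SOA only in the first round of
this sequence, so their bounds fail for the printed rate as well.

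\section{Conclusion and Future work}

Once the learning rate is corrected, all three theorems of Sharma and Murthy
follow from the single inequality \eqref{eq:master}, with their stated bounds and
at every admissible horizon. The first phase enters only through its mistake
bound, so any mistake-bounded rule may replace SOA. We have not determined the
exact range of horizons for which the rate $\sqrt{8\ln(d)/T}$ also gives
\eqref{eq:goal}.

\appendices
\section{Shorter horizons for the rate $\sqrt{8\ln(d)/T}$}\label{app:rate}

This supplement is for readers who wish to keep the rate in the appendix of
\cite{SM}. Theorem~\ref{thm:main} does not use it. We show that
$\eta=\sqrt{8\ln(d)/T}$ gives \eqref{eq:goal} whenever $r(\Hc)\le B\le\log_2d$
and $\beta=B/T\le1/10$. This covers Halving. It also covers SOA, since the paths
of a shattered tree require distinct hypotheses.

If $\eta>4$, then $\ln d>2T$ and the right side of \eqref{eq:goal} exceeds $T$.
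So assume $v=\eta/2\le2$, and put $\gamma=(1-e^{-\eta})/\eta$. Then
$Z_t/Z_{t-1}=\gamma\,(1/\gamma-\eta q_t)$. Applying $\ln x\le x-1$ to the second
factor gives
\[
\eta q_t-\ln\frac{Z_{t-1}}{Z_t}\le\ln\gamma+\frac1\gamma-1
=\ln\frac{\sinh v}{v}+v\coth v-1\le\frac{v^2}{2}-\frac{v^4}{70}.
\]
The last step uses $\sinh(v)/v\le e^{v^2/6}$, the bound $\pi^2(\pi^2+4)<140$, and
the partial fraction expansion
\[
v\coth v-1=\sum_{j\ge1}\frac{2v^2}{v^2+j^2\pi^2}
\le\frac{v^2}{3}-\frac{2v^4}{\pi^2(\pi^2+v^2)},
\]
in which $v^2$ has been dropped from the denominators with $j\ge2$.

Since $v^2=2\ln(d)/T\ge2\beta\ln2$, inequality \eqref{eq:step} holds with
$c=\frac\eta8(1-\beta/30)$. Case 2 uses nothing about $c$ beyond \eqref{eq:step}
and $0\le c\le1$, so \eqref{eq:master} yields
\[
R_T-B\le\frac{\eta T}{8}\Bigl[1+(1-\beta)\Bigl(1-\frac\beta{30}\Bigr)\Bigr]
\le\frac{\eta T}{4}\sqrt{1-\beta}=\sqrt{0.5\,(T-B)\ln d}.
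\]
The middle inequality holds because, for $\beta\le1/10$,
\[
\bigl(1-\sqrt{1-\beta}\bigr)^2=\frac{\beta^2}{(1+\sqrt{1-\beta})^2}
\le\frac{\beta}{36}\le\frac{\beta(1-\beta)}{30}.
\]

\end{document}
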